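# Tight Performance Ratios for 2-Opt in Normed Spaces and Other Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

Chandra, Karloff and Tovey proved that a 2-optimal tour on $n$ cities is at most $4\sqrt n$ times optimal in any metric, and $O(\log n)$ times optimal under any fixed norm on $\mathbb R^m$. The second bound was later lowered to $O(\log n/\log\log n)$ for $p$-norms in the plane. This paper proves a single inequality, valid in all metrics, that contains these bounds up to constant factors. Together with a matching construction, it shows that the worst-case ratio of 2-opt is $(2+o(1))\ln n/\ln\ln n$ under every fixed norm on $\mathbb R^m$ with $m\ge2$, and also for shortest-path distances in weighted planar graphs. An infinite-dimensional normed space has this same ratio if it is P-convex, and has ratio $\Omega(\log n)$ otherwise.

## 1 Introduction

The $k$-opt algorithm for the traveling salesman problem repeatedly shortens a tour by exchanging at most $k$ of its edges. It stops at a *$k$-optimal* tour, one that admits no such improvement. Its performance ratio is the length of that tour divided by the length of a shortest tour. This paper studies how the worst-case ratio of 2-opt depends on the space that contains the cities.

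**What is known?** Chandra, Karloff and Tovey [7] bounded the ratio by $4\sqrt n$ in arbitrary metrics and by $O(\log n)$ under any fixed norm on $\mathbb R^m$. They also gave Euclidean instances of ratio $\Omega(\log n/\log\log n)$. Hougardy, Zaiser and Zhong [10] replaced $4\sqrt n$ by the tight value $\sqrt{n/2}$, and Zhong [13] proved $O(n^{1/k})$ for $k$-opt with $k$ fixed. Brodowsky, Hougardy and Zhong [4, 5] showed that the ratio is $\Theta(\log n/\log\log n)$ for $p$-norms in the plane. Their proof uses the dual of a plane graph formed by two tours. For general norms on $\mathbb R^m$, the best published bound we know of is still the $O(\log n)$ of [7], whose constant factor is exponential in $m$.

**What is proved here?** Our results are as follows.

- For every metric instance and every $\varepsilon\in(0,1/4]$, the ratio of a 2-optimal tour is at most
$$(2+o(1))\frac{\ln n}{\ln\ln n}+O\Big(\frac{\sigma_\varepsilon}{\varepsilon}\log\frac1\varepsilon\Big).$$
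The parameter $\sigma_\varepsilon\le\sqrt n$, defined in Section 2, measures how bad the instance can be at a single length scale. It is added to the logarithmic term instead of being multiplied by the number of scales (Theorem 3.6). For $\varepsilon=1/4$ both terms are tight up to constant factors (Corollary 4.8).

- Under every fixed norm on $\mathbb R^m$, $m\ge2$, the worst-case ratio of 2-opt is $(2+o(1))\ln n/\ln\ln n$. Uniformly over all norms, the dimension costs only an additive $O(2^m m\log m)$ (Theorems 4.2 and 4.4). Under the maximum norm the ratio is $\Theta(2^m+\log n/\log\log n)$ once $n\ge2(2m)^m$ (Theorem 4.9).

- Normed spaces of dimension at least two fall into two classes. A space is *P-convex* if, for some $\varepsilon>0$, sets of unit vectors at mutual distances at least $2-\varepsilon$ have bounded size. Every P-convex space, for example $L_p$ with $1<p<\infty$, has ratio $(2+o(1))\ln n/\ln\ln n$. Every other space has ratio $\Omega(\log n)$ (Theorem 4.10). Under the $L_1$ norm the ratio is $O(\log^2n\log\log n)$, whatever the dimension (Theorem 4.3).

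- The worst-case ratio is also $(2+o(1))\ln n/\ln\ln n$ for metrics with a fixed doubling constant $\lambda\ge4$, for weighted planar graphs, and for weighted $K_s$-minor-free graphs with $s\ge5$ fixed (Theorem 5.2).

The upper bounds hold for $k$-opt for every $k\ge2$, since $k$-optimal tours are 2-optimal. The lower bounds concern 2-opt only. Running time is not considered.

Several ideas come from earlier work. Clustering the endpoints of edges of similar length is from [7, 13]. Grouping lengths into windows of polylogarithmic ratio, and charging some edges to slack in the triangle inequality, is from Brodowsky and Hougardy [4]. In place of planarity we use the principle that a short connected set is nearly straight at most places and scales. The principle is due to Jones [11], and versions for metric and Banach spaces appear in [2, 9]. We prove the form we need directly, by charging to a tree across scales, in the spirit of work on light spanners [3]. Sources for the lower bounds are given where they are used.

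## 2 Preliminaries

An *instance* is a finite set $V$ of at least three points, called cities, in a metric space $(X,d)$. We write $OPT$ for the length of a shortest tour and $wt(\cdot)$ for total length. Let $R_X(n)$ be the supremum of $wt(T)/OPT$ over all instances in $X$ with at most $n$ cities and all their 2-optimal tours $T$. Normed spaces are real. Implied constants are absolute unless a space or a class of spaces has been fixed.

An *arc* is an ordered pair $e=(x,y)$, with tail $x$, head $y$ and length $|e|=d(x,y)$. Tours are oriented and regarded as sets of arcs. The *gain* of two arcs $e=(x,y)$ and $f=(x',y')$ is
$$G(e,f)=|e|+|f|-d(x,x')-d(y,y').$$
The arcs are *compatible* if $G(e,f)\le0$. Consecutive arcs have gain zero. A tour is 2-optimal exactly when every two distinct arcs in it are compatible.

**Definition.** An *$\varepsilon$-web* at scale $\rho>0$ is a nonempty set $A$ of arcs between cities, with lengths in $[\rho,3\rho]$, such that $G(e,f)\le\varepsilon\rho$ for all distinct $e,f\in A$. Its *density* is $|A|/\nu$, where $\nu$ is the number of cities that are endpoints of its arcs. Let $\sigma_\varepsilon=\sigma_\varepsilon(V)$ be the largest density of an $\varepsilon$-web, at any scale, with at most $|V|$ arcs.

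Since $|A|\le\nu^2$, we always have $\sigma_\varepsilon\le\sqrt{|V|}$.

We regard the edges of a weighted tree $H$ as intervals, and write $|H|$ for its total length and $d_H$ for distance along it. The *overlap* of two directed paths in $H$ is the length that both traverse in the same direction. Once $H$ is rooted, each directed path consists of an ascending part followed by a descending part.

**Lemma 2.1.**

(a) *If paths $P$ from $x$ to $y$ and $P'$ from $x'$ to $y'$ have overlap $\omega>0$, then $d_H(x,x')+d_H(y,y')\le|P|+|P'|-2\omega$.*

(b) *If paths $P_1,\dots,P_k$ have pairwise overlap at most $\omega$, then $\sum_i(|P_i|-2\omega)\le2|H|$.*

**Proof.** For (a), the common part is a subpath. Join $x$ to $x'$ through its first point, and $y$ to $y'$ through its last point.

For (b), trim length $\omega$ from the top of each ascending part, discarding shorter parts entirely. If two trimmed parts shared an interval, the original paths would share that interval and the length $\omega$ above it, which is impossible. So the trimmed ascending parts have total length at most $|H|$. The descending parts are treated in the same way. ∎

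## 3 An Upper Bound on the Performance Ratio in Metric Spaces

The plan is to approximate the cities, at each scale, by a nearly shortest tree. Wherever that tree is not almost a straight path, a coarser approximation can be made shorter, and these savings telescope over the scales. We use this twice. First we discard the arcs at crowded places, which is the only step that involves $\sigma_\varepsilon$. Then we show that, after a second discard, a whole window of scales contributes only about $2\,OPT$.

### 3.1 Short Networks Are Nearly Straight

Embed $V$ isometrically in $(\mathbb R^V,\|\cdot\|_\infty)$ by $x\mapsto d(x,\cdot)$. A *network* is a finite tree whose vertices are placed in this space and whose edges are line segments. Different points of the tree may occupy the same position. Clearly $d\le d_H$ on a network $H$. We freely subdivide edges and insert edges of length zero.

A network *$r$-covers* $V$ if every city is within distance $r$ of one of its points. Let $F(r)$ be the infimum of the lengths of such networks. Then $F$ is nonincreasing and $0\le F(r)<OPT$. For every $r>0$, fix an $r$-covering network $H_r$ with
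$$|H_r|\le\min\{F(r)+r,\ OPT\},$$
and a map $\pi:V\to H_r$ with $d(x,\pi x)\le r$ for all $x$.

**Lemma 3.1.** *Let $0<r\le\tau\le\rho$, $H=H_r$ and $\Delta=F(r)-F(100\rho)$. There is a set of cities, called exceptional, with the following properties.*

(a) *For each $s\in[4r,\rho]$ there is a set $Y\subseteq V$ of size $O\big(\frac\rho s(1+\frac\Delta\tau)\big)$ such that every exceptional city is within distance $s$ of $Y$.*

(b) *If $x$ is not exceptional, there is a real function $g$ on the cities within distance $5\rho$ of $x$ such that any two of these cities $y,z$ satisfy*
$$\big|\,d(y,z)-|g(y)-g(z)|\,\big|\le4\tau\qquad\text{and}\qquad d_H(\pi y,\pi z)\le d(y,z)+5\tau .$$

**Proof.** A subtree of length $O(\rho)$ can be traversed by a walk of length $O(\rho)$, and the walk can be cut into $O(\rho/s)$ stretches of length at most $s/2$. Cities that $\pi$ maps to the same stretch are within $s/2+2r\le s$ of each other. So (a) holds provided that $\pi$ maps the exceptional cities into $O(1+\Delta/\tau)$ such subtrees. If $|H|\le72\rho$, we may therefore declare all cities exceptional. Assume from now on that $|H|>72\rho$.

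*Cutting $H$ into pieces.* Make the maximum degree at most three and root $H$ at a leaf. While the remaining tree is longer than $24\rho$, take a lowest edge which, together with everything below it, has length at least $8\rho$. The part below this edge is shorter than $16\rho$. Hence some point on the edge has between $8\rho$ and $16\rho$ below it. Make this point a new vertex of degree two, call it a *joint*, and cut there.

This divides $H$ into more than three *pieces* with lengths in $[8\rho,24\rho]$. Each joint belongs to exactly two pieces, which we call neighbors. Under this relation the pieces form a tree, and the degree of a piece is its degree in that tree.

Put $D=|H|-F(100\rho)$, so that $0\le D\le\Delta+\tau$. If every point of $H$ is within $72\rho$ of a network $H'$, then $H'$ is $100\rho$-covering, and so
$$|H|-|H'|\le D.\tag{1}$$
We apply (1) to three different modifications of $H$.

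*Step 1: ends and branchings.* Suppose $k$ pieces have degree one. Deleting them all, apart from their joints, gives $8\rho k\le D$. In a tree with $k$ leaves, the degrees different from two sum to at most $k+3(k-2)<4k$. Call a piece *inner* if it has degree two and so do both its neighbors. At most $8k\le D/\rho$ pieces are not inner.

*Step 2: bends.* For an inner piece $Q$, let $\widehat Q$ be the union of $Q$ and its two neighbors. It meets the rest of $H$ in two joints $u$ and $v$. Call $Q$ *bent* if $|\widehat Q|-d(u,v)>\tau$.

Each $\widehat Q$ shares a piece with at most four others. So we can select a fifth of the bent pieces such that their sets $\widehat Q$ share no piece. Replace each selected $\widehat Q$ by the segment $uv$. By (1), at most $5D/\tau$ pieces are bent.

*Step 3: nearby strands.* Call an inner piece $Q$ *crowded* if a segment of length at most $7\rho$ joins it to a piece $Q'$ other than $Q$ and its neighbors. Fix one such *link* for each crowded piece.

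Delete each piece of degree two independently with probability $1/2$, always retaining the joints. A crowded piece $Q$ *succeeds* if both its neighbors are deleted while $Q$ and $Q'$ survive. This has probability at least $1/16$. Fix an outcome in which at least a sixteenth of the crowded pieces succeed, and let $j$ be the number that do.

The remaining components, with the deleted pieces as edges between them, form a tree. Each successful piece is a component by itself, and its link leads to another component. So these links contain a forest on the components with at least $j/2$ edges. Extend that forest to a spanning tree by restoring deleted pieces. For each link used, one piece stays deleted, which saves at least $8\rho-7\rho$. By (1), $\rho j/2\le D$. Thus at most $32D/\rho$ pieces are crowded.

Declare a city $x$ exceptional if $\pi x$ lies in a piece that is bent, crowded or not inner. There are $O(D/\tau)=O(1+\Delta/\tau)$ such pieces, which proves (a).

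For (b), let $\pi x$ lie in the piece $Q$, and let $P$ be the path in $\widehat Q$ from $u$ to $v$. Put $\alpha=|\widehat Q|-|P|$ and $\beta=|P|-d(u,v)$. Since $Q$ is not bent, $\alpha+\beta\le\tau$.

If $d(x,y)\le5\rho$, then $d(\pi x,\pi y)\le7\rho$. Since $Q$ is not crowded, $\pi y\in\widehat Q$. Let $g(y)$ be the distance along $P$ from $u$ to the point where the tree path from $\pi y$ reaches $P$. For $g(y)\le g(z)$ we have
$$d(y,z)-2r\le d_H(\pi y,\pi z)\le g(z)-g(y)+\alpha .\tag{2}$$
The triangle inequality gives $d(u,v)\le(g(y)+\alpha)+d(\pi y,\pi z)+(\alpha+|P|-g(z))$. Hence
$$g(z)-g(y)\le d(y,z)+2r+2\alpha+\beta\le d(y,z)+4\tau .\tag{3}$$
Both assertions of (b) follow from (2) and (3). ∎

### 3.2 The Length of a 2-Optimal Tour

Fix a 2-optimal tour $T$ and $\varepsilon\in(0,1/4]$. In this subsection $\rho$ ranges over the numbers $2^i\le OPT$ with $i\in\mathbb Z$, and $E_\rho$ is the set of arcs of $T$ with length in $[\rho,2\rho)$. Note that $\sum_\rho\rho\le2\,OPT$. Note also that if intervals $[r_i,r_i']$ have disjoint interiors, then
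$$\sum_i\big(F(r_i)-F(r_i')\big)\le OPT.\tag{4}$$

For each $\rho$, apply Lemma 3.1 with $r=\varepsilon\rho/100$ and $\tau=\rho/100$. Call an arc of $E_\rho$ *tangled* if both its endpoints are exceptional in this application.

**Lemma 3.2.** *The tangled arcs have total length $O\big(\frac{\sigma_\varepsilon}{\varepsilon}\ln\frac1\varepsilon\big)\cdot OPT$.*

**Proof.** Take $s=\varepsilon\rho/10$ in Lemma 3.1(a), and move both endpoints of each tangled arc of $E_\rho$ to nearest points of $Y$. Lengths change by at most $2s$ and gains by at most $8s$. With $\rho'=0.8\rho$, the new lengths lie in $[\rho',3\rho']$ and the new gains are at most $\varepsilon\rho'$. No two arcs become equal, since their gain would then be at least $2\rho'$.

The new arcs therefore form an $\varepsilon$-web, so there are at most $\sigma_\varepsilon|Y|$ of them. Hence the tangled arcs of $E_\rho$ have total length
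$$O(\sigma_\varepsilon/\varepsilon)\cdot\big(\rho+F(\varepsilon\rho/100)-F(100\rho)\big).$$
The intervals $[\varepsilon\rho/100,100\rho]$ split into $\lceil\log_2(10^4/\varepsilon)\rceil$ families with disjoint interiors. Sum over $\rho$ and apply (4). ∎

**Lemma 3.3.** *At most two untangled arcs of $E_\rho$ have their tails within distance $\rho/10$ of any one city.*

**Proof.** Suppose there are three. Their endpoints all lie within $2\rho+\rho/5+2\rho<5\rho$ of a nonexceptional endpoint of the first arc. So Lemma 3.1(b) supplies a function $g$ on them, with $\tau=\rho/100$.

Two of the arcs run in the same direction under $g$. Replacing $g$ by $-g$ if necessary, we can name them $e=(x,y)$ and $f=(x',y')$ so that $g(y)-g(x)\ge g(y')-g(x')\ge0$. Then
$$|g(y)-g(y')|\le\big(g(y)-g(x)\big)-\big(g(y')-g(x')\big)+|g(x)-g(x')|,$$
and so $d(y,y')\le|e|-|f|+d(x,x')+16\tau$. It follows that
$$G(e,f)\ge2|f|-2d(x,x')-16\tau\ge(2-0.4-0.16)\rho>0,$$
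which contradicts 2-optimality. ∎

Now fix $\eta\in(0,1/40]$ and a power of two $B\ge\max\{100,1/\eta\}$. For $L=B^j$ with $j\in\mathbb Z$, *window $L$* consists of the arcs of $T$ with length in $[L,BL)$. For the whole window we use $r=\tau=\eta L$ and the single network $H=H_r$. For an arc $e=(x,y)$ in the window, let $P_e$ be the path in $H$ from $\pi x$ to $\pi y$. Call $e$ *straight* if $|P_e|\le|e|+5\tau$, and *crooked* otherwise.

**Lemma 3.4.** *The straight arcs of one window have total length at most $2\,OPT/(1-16\eta)$.*

**Proof.** Let $e=(x,y)$ and $f=(x',y')$ be distinct straight arcs whose paths have overlap $\omega>0$. By compatibility and Lemma 2.1(a),
$$|e|+|f|\le d(x,x')+d(y,y')\le|P_e|+|P_f|-2\omega+4r\le|e|+|f|+14\tau-2\omega .$$
Thus $\omega\le7\tau$, and Lemma 2.1(b) gives $\sum_e(|P_e|-14\tau)\le2\,OPT$. The lemma follows because $|P_e|\ge|e|-2\tau$ and $\tau\le\eta|e|$. ∎

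**Lemma 3.5.** *The untangled crooked arcs of all windows together have total length $O(B/\eta)\cdot OPT$.*

**Proof.** Put $\Delta_L=F(\eta L)-F(100BL)$. For each $\rho\in[L,BL)$, apply Lemma 3.1 with $r=\tau=\eta L$ and $s=\rho/10$. Here $\Delta\le\Delta_L$. By part (b), the tail of a crooked arc of $E_\rho$ is exceptional in this application. By part (a) and Lemma 3.3, $E_\rho$ contains $O(1+\Delta_L/\tau)$ untangled crooked arcs. Their total length is $O(\rho+\rho\Delta_L/\tau)$.

The values of $\rho$ in window $L$ sum to at most $BL$. The total over all windows is therefore $O(OPT)+O(B/\eta)\sum_L\Delta_L$. Since $100B/\eta\le B^3$, the intervals $[\eta L,100BL]$ split into three families with disjoint interiors. By (4), $\sum_L\Delta_L\le3\,OPT$. ∎

**Theorem 3.6.** *There is an absolute constant $C$ with the following property. Let $n\ge100$, let $V$ be a metric instance with at most $n$ cities, and let $0<\varepsilon\le1/4$. Then every 2-optimal tour $T$ of $V$ satisfies*
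$$\frac{wt(T)}{OPT}\le\Big(2+C\,\frac{\ln\ln\ln n}{\ln\ln n}\Big)\frac{\ln n}{\ln\ln n}+C\,\frac{\sigma_\varepsilon(V)}{\varepsilon}\ln\frac1\varepsilon .$$

**Proof.** The ratio never exceeds $n$, so we may assume that $n$ is large. Arcs shorter than $OPT/n$ have total length at most $OPT$. The other arcs lie in at most $\log_Bn+2$ windows. Lemmas 3.2, 3.4 and 3.5 give
$$\frac{wt(T)}{OPT}\le1+\frac{2(\log_Bn+2)}{1-16\eta}+O\Big(\frac B\eta\Big)+O\Big(\frac{\sigma_\varepsilon}\varepsilon\ln\frac1\varepsilon\Big).$$
Take $\eta=1/\ln\ln n$, and let $B$ be the least power of two that is at least $\ln n/(\ln\ln n)^3$. Then $\ln B\ge\ln\ln n-3\ln\ln\ln n$ and $B/\eta=O(\ln n/(\ln\ln n)^2)$, which gives the stated bound. ∎

Since $\sigma_{1/4}\le\sqrt n$, the theorem includes the $O(\sqrt n)$ bound for arbitrary metrics.

## 4 Bounds on Performance Ratios in Normed Spaces

### 4.1 Upper Bounds

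For a normed space $X$, let $N_\varepsilon(X)$ be the supremum of the sizes of sets of unit vectors at mutual distances at least $2-\varepsilon$. Thus $X$ is P-convex when $N_\varepsilon(X)<\infty$ for some $\varepsilon>0$. The notion is due to Kottman [12], who proved that uniformly convex and uniformly smooth Banach spaces are P-convex. These include $L_p$ for $1<p<\infty$.

**Lemma 4.1.** *For $0<\varepsilon\le1/4$, every instance in $X$ has $\sigma_\varepsilon\le N_\varepsilon(X)$.*

**Proof.** Let $e=(x,y)$ and $f=(x,y')$ be distinct arcs of an $\varepsilon$-web at scale $\rho$. Then $\|y-y'\|\ge|e|+|f|-\varepsilon\rho$. By the triangle inequality, the points at distance $\rho$ from $x$ on the two segments are at least $(2-\varepsilon)\rho$ apart. So each city is the tail of at most $N_\varepsilon(X)$ arcs. ∎

**Theorem 4.2.** *If $X$ is a fixed P-convex space, then $R_X(n)\le(2+o(1))\ln n/\ln\ln n$. If $X$ has finite dimension $m\ge2$, then $X$ is P-convex and*
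$$R_X(n)\le(2+o(1))\frac{\ln n}{\ln\ln n}+O(2^mm\log m),$$
*where the $o(1)$ and the implied constant are independent of $m$ and of the norm. For $\ell_\infty^m$ the last term can be replaced by $O(2^m)$.*

**Proof.** The first assertion follows from Theorem 3.6 and Lemma 4.1.

In dimension $m$, consider unit vectors at mutual distances at least $2-\varepsilon$. The open balls of radius $1-\varepsilon/2$ around them are disjoint and lie in a ball of radius $2-\varepsilon/2$. Comparing volumes gives $N_\varepsilon(X)\le(2+\varepsilon)^m$ for $\varepsilon\le1$. Take $\varepsilon=1/(4m)$.

In $\ell_\infty^m$, two unit vectors in the same closed orthant are at distance at most 1, so $N_{1/4}\le2^m$. ∎

Theorem 3.6 remains useful without P-convexity if we let $\varepsilon$ depend on $n$.

**Theorem 4.3.** *In any $L_1$ space, of finite or infinite dimension, the ratio of a 2-optimal tour on $n$ cities is $O(\log^2n\,\log\log n)$, with an absolute implied constant.*

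**Proof.** Put $\varepsilon=1/(400\ln2n)$. By Theorem 3.6 it suffices to show that $\sigma_\varepsilon\le12/\varepsilon$. We use the standard map $\psi$ from $L_1$ into a Hilbert space with $\|\psi x-\psi y\|_2^2=d(x,y)$. It sends a function to the indicator of the region between its graph and the axis.

Take an $\varepsilon$-web of density $\sigma$ at scale $\rho$, with at most $n$ arcs. Splitting each endpoint into a tail copy and a head copy gives a bipartite graph with at least $\sigma/2$ edges per vertex. Pass to a nonempty subgraph of minimum degree at least $\sigma/2$.

Distinct neighbors $y,y'$ of a vertex $x$ satisfy
$$\langle\psi y-\psi x,\ \psi y'-\psi x\rangle=\tfrac12\big(d(x,y)+d(x,y')-d(y,y')\big)\le\varepsilon\rho/2 .$$
So the mean of $\psi y-\psi x$ over the neighbors of $x$ has squared norm at most $\kappa\rho$, where $\kappa=6/\sigma+\varepsilon/2$. Fix a vertex $z$. We have
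$$d(y,z)-d(x,z)=d(x,y)+2\langle\psi y-\psi x,\ \psi x-\psi z\rangle .$$
The mean of this quantity over the neighbors $y$ is at least $\rho-2\sqrt{\kappa\rho\,d(x,z)}$. That is at least $\rho/2$ whenever $d(x,z)\le\rho/(16\kappa)$.

Let $S_k$ be the set of vertices within distance $3k\rho$ of $z$. Let $v_k$ be the sum of their degrees, and let $b_k$ be the number of edges leaving $S_k$. For $k\le1/(48\kappa)$, sum $d(y,z)-d(x,z)$ over all $x\in S_k$ and all neighbors $y$ of $x$. Edges inside $S_k$ cancel, so $3\rho b_k\ge\rho v_k/2$. The leaving edges end in $S_{k+1}$, and therefore $v_{k+1}\ge v_k+b_k\ge\frac76v_k$.

It follows that $2n\ge(7/6)^{1/(48\kappa)}$. This gives $\kappa\ge\varepsilon$, that is, $\sigma\le12/\varepsilon$. ∎

### 4.2 A Lower Bound for 2-Opt Under Every Norm

**Theorem 4.4.** *Every normed space $X$ of dimension at least two has $R_X(n)\ge(2-o(1))\ln n/\ln\ln n$. The $o(1)$ is independent of $X$.*

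We may assume that $X$ is a plane. Like the Euclidean construction of [7], which adapts one used by Alon and Azar [1], ours has many levels of geometrically decreasing size. On each segment the tour runs almost to the far end and almost all the way back. It then advances along a low roof that carries the next level.

For each unit vector $u$, fix a linear functional $\varphi_u$ of norm one with $\varphi_u(u)=1$. For an arc $e=(x,y)$ and a point $c$, put
$$\operatorname{ex}_e(c)=d(x,c)+d(c,y)-|e|.$$
This quantity is 2-Lipschitz in each of $x$, $y$ and $c$. The triangle inequality gives the following tests.

**Fact 4.5.** *Arcs $e=(x,y)$ and $f=(x',y')$ are compatible if* (i) *$\operatorname{ex}_e(x')\ge2|f|$, or* (ii) *$y'$ lies on the segment $x'x$, or* (iii) *$x'$ lies on the segment $yy'$.*

**Lemma 4.6.** *Let $u$ be a unit vector and $\varphi=\varphi_u$. Let $w>0$, and let $\ell\ge800w$ be a multiple of $w$. Given a point $a$, put $z=a+\ell u$ and $b=z-100wu$. There is a polygonal line from $a$ to $z$, the roof, with $O(\log(\ell/w))$ sides and length $\ell+O(w\log(\ell/w))$, such that:*

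(a) *along each side $\varphi$ increases by a positive multiple of $w$, and the length of the side is at most $3/2$ times that increase;*

(b) *the first side has length $75w$, and $\varphi$ increases by $50w$ along it;*

(c) *every point $c$ on the other sides has $\operatorname{ex}_{(a,b)}(c)\ge22w$.*

**Proof.** Choose a unit vector $v$ with $\varphi(v)=0$. Put $\lambda=100w$ and $h(x)=\|x\|-\varphi(x)$. The function $h$ is nonnegative, subadditive and positively homogeneous, and $h(u)=0$. Moreover,
$$\operatorname{ex}_{(a,b)}(c)=h(c-a)+h(b-c).$$

By convexity, the functions $\alpha\mapsto h(u\pm\alpha v)$ are nondecreasing on $[0,\infty)$, and they are unbounded. So there are decreasing positive sequences $\alpha_i,\beta_i$ $(i\ge1)$ with
$$h(u+\alpha_iv)=h(u-\beta_iv)=2^{-i}.$$
The triangle inequality gives $\alpha_1,\beta_1\in[1/2,5/2]$.

Let $y_1$ be the continuous function with $y_1(0)=0$, slope $\alpha_1$ on $[0,4\lambda]$, and slope $\alpha_i$ on $[2^i\lambda,2^{i+1}\lambda]$ for $i\ge2$. Define $y_2$ in the same way from the $\beta_i$. Where the slope of $y_1$ is $\alpha_i$ we have $y_1(t)\ge\alpha_it$, and similarly for $y_2$. Hence
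$$h(tu+y_1(t)v)\ge\min\{t/2,\lambda\},\qquad h(tu-y_2(t)v)\ge\min\{t/2,\lambda\}.\tag{5}$$

Consider the line
$$c(t)=a+tu+\min\{y_1(t),\,y_2(\ell-t)\}\,v,\qquad0\le t\le\ell .$$
The minimum switches from its first term to its second at a unique $t^*$. Since $y_1(\lambda/2)\le5\lambda/4<2\lambda\le y_2(\ell-\lambda/2)$, we have $t^*>\lambda/2$. By symmetry, $t^*<\ell-\lambda/2$.

The line has $O(\log(\ell/w))$ sides. The length of each is at most $3/2$ times the increase of $\varphi$ along it, and exceeds that increase by at most $2\lambda$. Furthermore, $\operatorname{ex}_{(a,b)}(c(t))\ge\lambda/4=25w$ for all $t\ge\lambda/2$:

- If $\lambda/2\le t\le t^*$, then $h(c(t)-a)\ge\lambda/4$ by (5).
- If $t^*\le t\le\ell-\lambda/2$, then $h(b-c(t))\ge h(z-c(t))\ge\lambda/4$ by (5), because $h(z-b)=0$.
- If $t\ge\ell-\lambda/2$, then $\varphi(b-c(t))\le-\lambda/2$, so $h(b-c(t))\ge\lambda$.

All corners other than $t^*$ occur at multiples of $w$. If $t^*$ is not such a multiple, replace the part between the two adjacent multiples by its chord. The chord has length at most $3w/2$, so $\operatorname{ex}_{(a,b)}\ge22w$ on it. Finally, declare $c(50w)$ to be a corner. ∎

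**The gadgets.** Fix an integer $M\ge1000$. For each directed segment $pq$ of length $W=M^j$ we define a path from $p$ to $q$, the *level-$j$ gadget*. At level 0 it is the single arc $(p,q)$.

For $j\ge1$, put $w=W/M$ and $u=(q-p)/W$, and let
$$a=p+100wu,\qquad z=q-100wu,\qquad b=q-200wu .$$
The *frame* consists of the side $pa$, the roof from $a$ to $z$, and the side $zq$. Let $a^*$ be the point of the first roof side at distance $6w$ from $a$.

On every other roof side of length $\Lambda\ge21w$, mark $\lfloor\Lambda/w\rfloor-20$ consecutive segments of length $w$, called *slots*, leaving at least $10w$ free at each end. After the slots and the stretch $aa^*$ are removed, the frame consists of segments of length at least $w\ge1$. Divide these into *plain arcs* with lengths in $[1/2,1]$.

The gadget follows the plain arcs from $p$ to $a$ and takes the two *long arcs* $(a,b)$ and $(b,a^*)$. It then follows the frame to $q$, crossing each slot by a level-$(j-1)$ gadget, which we call a *child*.

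**Claim 4.7.** *Write $t(x)=\varphi_u(x-p)$, where $u=(q-p)/W$. Every gadget has these properties.*

(G1) *All its cities are within distance $2W$ of $p$, and all but the first and last have $0<t<W$.*

(G2) *Each of its arcs $(x,y)$ has length at most $\min\{t(x)+t(y),\ 2W-t(x)-t(y)\}$, and hence at most $W$.*

(G3) *Its cities are distinct and its arcs are pairwise compatible.*

**Proof.** We use induction on the level. Level 0 is immediate.

The frame has length at most $3W/2$. Each city of a child lies within $2w$ of its slot, and so has $t\in[98w,W-98w]$. This gives (G1).

Property (G2) is clear for arcs that lie in the segment $pq$. The arc $(b,a^*)$ has length at most $W-294w$, while $t(b)+t(a^*)=W-96w$. Every other arc has length at most $w$, and both its ends have $t\in[98w,W-98w]$.

For (G3), take two nonconsecutive arcs $e=(x,y)$ and $f=(x',y')$.

*Case 1: $e$ is a long arc.* If $f$ lies on $pa$, Fact 4.5(ii) applies. If $f$ lies on the first roof side, Fact 4.5(iii) applies to $(b,a^*)$. Fact 4.5(i) then applies to $(a,b)$, because Lemma 4.6(b) gives $\operatorname{ex}_{(a,b)}(x')\ge d(a,x')/3\ge2w$.

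Otherwise $x'$ is within $2w$ of a later roof side or of $zq$, and on these sides $\operatorname{ex}_{(a,b)}\ge22w$. So $\operatorname{ex}_{(a,b)}(x')\ge18w$ and $\operatorname{ex}_{(b,a^*)}(x')\ge6w$, and Fact 4.5(i) applies.

*Case 2: both arcs are plain.* They are separated by length at least $1/2$ along the frame, and $t$ grows along the frame at rate at least $2/3$. Since $|e|+|f|\le2$,
$$d(x,x')+d(y,y')\ge\tfrac23(|e|+|f|+1)\ge|e|+|f| .$$

*Case 3: one arc lies in a child, and the other is a plain arc or lies in a child on a different side.* A slot is at distance at least $20w/3$ from every other side. So all distances between ends of $e$ and ends of $f$ are at least $20w/3-4w>w$, whereas $|e|,|f|\le w$.

*Case 4: one arc lies in a child, and the other is a plain arc or lies in a child on the same side.* Within a single child, use induction. Otherwise let $u'$ be the direction of the side and $\varphi'=\varphi_{u'}$. Say $e$ comes first, and let $\xi$ be the value of $\varphi'$ at the end of its slot or plain arc. Applying (G2) to children, and computing directly for plain arcs, we get
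$$|e|\le2\xi-\varphi'(x)-\varphi'(y),\qquad|f|\le\varphi'(x')+\varphi'(y')-2\xi .$$
Adding these gives $|e|+|f|\le\varphi'(x'-x)+\varphi'(y'-y)\le d(x,x')+d(y,y')$.

It remains to check that the cities are distinct. Cities on the frame are ordered by $t$. Interior cities of a child are separated from the rest of their side by (G1), and from other sides by Case 3. Finally, $b$ does not lie on $pa$, and $\operatorname{ex}_{(a,b)}$ vanishes at $b$ but at no later city. ∎

**Proof of Theorem 4.4.** By Lemma 4.6 there is $\gamma=O(\log M/M)$ such that, in every gadget of positive level:

- the long arcs have total length at least $2(1-\gamma)W$;
- the slots have total length at least $(1-\gamma)W$;
- the frame together with the detour $z\to b\to z$ has length at most $(1+\gamma)W$.

Take $M$ large enough that $\gamma<1$. By induction, a level-$j$ gadget has length at least $2j(1-\gamma)^jW$. Following the frames and detours recursively gives a walk from $p$ to $q$ through all its cities, of length at most $(1+\gamma)^jW$. The number of arcs in the gadget is at most twice the length of this walk.

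We now close the path into a tour. Choose unit vectors $e_1,e_2$ that maximize $|\det(e_1,e_2)|$. Then $\|x_1e_1+x_2e_2\|\ge\max\{|x_1|,|x_2|\}$. For an integer $K$, put $w=M^K$, and take the parallelogram spanned by $(M+20)we_1$ and $(M+20)we_2$. Traverse its boundary. On each side use $M$ consecutive level-$K$ gadgets, with $10w$ plain arcs of length one before them and $10w$ after them.

The ends of these plain arcs lie in the lattice $\mathbb Ze_1+\mathbb Ze_2$, whose distinct points are at least 1 apart. So the plain arcs are pairwise compatible. Cases 3 and 4 above cover all other pairs, and distinctness follows as before. We obtain a 2-optimal tour with at most $8(M+20)(1+\gamma)^KM^K$ cities and ratio at least
$$2K\cdot\frac M{M+20}\Big(\frac{1-\gamma}{1+\gamma}\Big)^K .$$

Take $M=\lceil K\ln^2K\rceil$ and let $K\to\infty$. Then $K\gamma\to0$, so the ratio is $(2-o(1))K$, and the number of cities is at most $\exp((1+o(1))K\ln K)$. With $n$ cities allowed, we can take $K=(1-o(1))\ln n/\ln\ln n$. ∎

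**Corollary 4.8.** *Let $4\le\sigma\le\sqrt n$. Among metric instances with at most $n$ cities and $\sigma_{1/4}\le\sigma$, the worst-case ratio of 2-opt is $\Theta(\sigma+\log n/\log\log n)$.*

**Proof.** The upper bound is Theorem 3.6. Instances in $\ell_\infty^2$ have $\sigma_{1/4}\le4$, so Theorem 4.4 supplies the second term. For every integer $p\ge1$, the construction in [7] gives a metric instance with $4p^2$ cities and ratio at least $p/2$. It has $\sigma_{1/4}\le2p$. Take $p=\lfloor\sigma/2\rfloor$. ∎

### 4.3 Lower Bounds in High Dimension

**Theorem 4.9.** *For $m\ge2$ and $n\ge2(2m)^m$, we have $R_{\ell_\infty^m}(n)=\Theta(2^m+\log n/\log\log n)$, with absolute implied constants.*

**Theorem 4.10.** *Let $X$ be a fixed normed space of dimension at least two, finite or infinite. If $X$ is P-convex, then $R_X(n)=(2+o(1))\ln n/\ln\ln n$. Otherwise $R_X(n)=\Omega(\log n)$.*

Both proofs turn an Euler tour of a dense graph into a bad tour, as in [7]. Passing to an Eulerian subgraph follows [13]. Here the distances are prescribed by the norm and are only approximately the desired ones, so the construction needs some slack.

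A *$\theta$-drawing* of a simple graph in $X$ places the vertices so that:

(D1) adjacent vertices are at distance 1;

(D2) distinct neighbors of a vertex are at distance at least $2-\theta$;

(D3) the segments of two edges with no common vertex are at distance at least $1-\theta$.

**Lemma 4.11.** *Suppose a graph with $\nu$ vertices and $\mu\ge\nu$ edges has a $\theta$-drawing in $X$ for every $\theta>0$. Then $R_X(2\mu)\ge(\mu/\nu-1)/2$.*

**Proof.** Remove the edges of one cycle at a time until a forest remains. Some component of the union of the removed cycles is an Eulerian graph with $\nu'$ vertices and $\mu'\ge(\mu/\nu-1)\nu'$ edges. Take a $\theta$-drawing of it with $\theta<1/10$.

For each edge $xy$, create the cities $x+\theta(y-x)$ and $y+\theta(x-y)$. Assign them to the *clusters* of $x$ and $y$, respectively. The edge between these two cities is *long*, and has length $1-2\theta$. An edge inside a cluster is *short*, and has length at most $2\theta$.

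Distinct vertices are at least $1-\theta$ apart, so cities in different clusters are at least $1-3\theta>1/2$ apart. By (D2), points at distances $\alpha$ and $\beta$ from a vertex along two different edges are at distance at least
$$\alpha+\beta-\theta .\tag{6}$$
In particular, all cities are distinct.

An Euler tour yields a tour that contains every long edge and otherwise only short edges. Let $T$ be a shortest tour of this kind. Consider a 2-change that removes two disjoint edges of $T$.

- If both are long, the new edges have total length at least $2-2\theta$, by (D3) or (6). The removed length is $2-4\theta$.
- If one is long and one is short, the removed length is at most 1. If the short edge lies in a cluster at an end of the long edge, (6) bounds the new length below by $\theta+(1-\theta)=1$. Otherwise both new edges are longer than $1/2$.
- If both are short and lie in different clusters, both new edges are longer than $1/2$.
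- If both are short and lie in one cluster, the new tour is of the same kind as $T$, and so is no shorter.

Thus $T$ is 2-optimal, and $wt(T)\ge\mu'(1-2\theta)$. A spanning tree of the drawing, with each city joined to its vertex, gives $OPT\le2(\nu'+2\mu'\theta)$. Let $\theta\to0$. ∎

**Proof of Theorem 4.9.** Take as vertices the points of $\{0,\dots,2m\}^m$ whose coordinates are all even or all odd. Join two of them if they differ by $\pm1$ in every coordinate. Then $\nu=(m+1)^m+m^m\le4m^m$ and $\mu=(2m)^m$.

Conditions (D1) and (D2) hold with $\theta=0$. For (D3), take points on two disjoint edges, at distances $\alpha$ and $\beta$ from the even ends. The even ends are at least 2 apart, and so are the odd ends. The two points are therefore at distance at least $\max\{2-\alpha-\beta,\ \alpha+\beta\}\ge1$.

Lemma 4.11 gives ratio at least $2^{m-3}-1/2$. Theorems 4.2 and 4.4 give the rest. ∎

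**Proof of Theorem 4.10.** The P-convex case follows from Theorems 4.2 and 4.4. Suppose that $X$ is not P-convex. We first show that for every $m$ and $\theta>0$ there are unit vectors $x_1,\dots,x_m$, at mutual distances at least $2-\theta$, such that
$$\Big\|\sum_ic_ix_i\Big\|\ge\max_i|c_i|-\theta\qquad\text{for all }c\in[-1,1]^m .\tag{7}$$
We use the Ramsey argument of Brunel and Sucheston [6].

Put $\delta=\theta/2$, and fix a finite $\delta$-net of $[-1,1]^m$ in the $\ell_1$ distance. Take a sufficiently long sequence of unit vectors $y_1,y_2,\dots$ at mutual distances at least $2-\delta$. Color each tuple $j_1<\dots<j_m$ by the integers $\lfloor\|\sum_ic_iy_{j_i}\|/\delta\rfloor$, as $c$ ranges over the net. The number of colors does not depend on the length of the sequence. By Ramsey's theorem, we may assume that all tuples from $y_1,\dots,y_{2m}$ have the same color. For any $c\in[-1,1]^m$, the norms given by two such tuples then differ by at most $3\delta$.

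Put $x_i=y_{2i}$. Replacing $y_{2j}$ by $y_{2j-1}$ moves the vector $\sum_ic_ix_i$ by at least $|c_j|(2-\delta)$, and changes its norm by at most $3\delta$. Hence $2\|\sum_ic_ix_i\|+3\delta\ge2|c_j|-\delta$, which is (7).

Now let $k\ge2$ and $m=2k-1$. Consider the inclusion graph on the subsets of $\{1,\dots,m\}$ of sizes $k-1$ and $k$. It is $k$-regular, so $\mu/\nu=k/2$ and $2\mu\le8^k$. Place each set $S$ at $\sum_{i\in S}x_i$.

Condition (D1) is clear. Two neighbors of a vertex differ by some $x_i-x_j$, which gives (D2). For two disjoint edges of the cube $\{0,1\}^m$, some coordinate is constantly 0 on one and constantly 1 on the other. So (7) gives (D3). By Lemma 4.11, $R_X(8^k)\ge k/4-1/2$. ∎

## 5 Bounds on Performance Ratios for Doubling and Minor-Free Metrics

A metric space has *doubling constant* $\lambda$ if every ball can be covered by $\lambda$ balls of half the radius. An instance in a connected weighted graph is any set of its vertices, with shortest-path distances. We need the following result of Chang, Conroy, Le, Milenković, Solomon and Than.

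**Fact 5.1** ([8, Theorem 1.8], with distortion $1.1$). *For every $s$ there is a number $\kappa(s)$ with the following property. For every connected weighted $K_s$-minor-free graph there are at most $\kappa(s)$ weighted trees, each containing all vertices of the graph, such that any two vertices $x,y$ satisfy $d_H(x,y)\ge d(x,y)$ in every tree $H$, and $d_H(x,y)\le1.1\,d(x,y)$ in at least one.*

**Theorem 5.2.** *The worst-case ratio of 2-opt on at most $n$ cities is $(2+o(1))\ln n/\ln\ln n$ in each of the following classes:*

(a) *spaces with doubling constant $\lambda$, for fixed $\lambda\ge4$;*

(b) *weighted planar graphs;*

(c) *weighted $K_s$-minor-free graphs, for fixed $s\ge5$.*

**Proof.** The plane $\ell_\infty^2$ has doubling constant 4. Any finite subset of $\ell_1^2$ embeds isometrically in the weighted planar grid formed by the horizontal and vertical lines through its points. So Theorem 4.4 gives all three lower bounds.

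For the upper bounds, by Theorem 3.6 it suffices to bound the density of a $\frac14$-web at scale $\rho$ by a constant.

In case (a), the heads of arcs with a common tail lie in a ball of radius $3\rho$ and are at least $7\rho/4$ apart. That ball is covered by $\lambda^2$ balls of radius $3\rho/4$, each of which contains at most one head. So $\sigma_{1/4}\le\lambda^2$.

Planar graphs are $K_5$-minor-free, so it remains to treat (c). Root the trees of Fact 5.1, and assign each arc to a tree that stretches it by a factor of at most $1.1$. Suppose two arcs $e,f$ are assigned to the same tree and their paths have overlap $\omega>0$. By Lemma 2.1(a),
$$\rho/4\ge G(e,f)\ge2\omega-0.1(|e|+|f|)\ge2\omega-0.6\rho,$$
so $\omega<\rho/2$.

The path of each arc has an ascending or a descending part of length at least $\rho/2$. Charge the arc to its tail in the first case and to its head in the second. Two such ascending parts from the same vertex would overlap by at least $\rho/2$, and so would two such descending parts into the same vertex. Each city is therefore charged at most twice per tree, and $\sigma_{1/4}\le2\kappa(s)$. ∎

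## 6 Open Problems

- In infinite-dimensional $L_1$ the ratio lies between $\Omega(\log n)$ and $O(\log^2n\log\log n)$. What is its order?
- Can the additive term in Theorem 4.2 be reduced to $O(2^m)$ for every norm on $\mathbb R^m$?
- For fixed $k\ge3$, which normed spaces give $k$-opt the ratio $O(\log n/\log\log n)$? P-convexity is sufficient, but our proof of necessity applies only to $k=2$.

## References

[1] N. Alon and Y. Azar. On-line Steiner trees in the Euclidean plane. *Discrete Comput. Geom.* 10, 1993.

[2] M. Badger and S. McCurdy. Subsets of rectifiable curves in Banach spaces II: universal estimates for almost flat arcs. arXiv:2208.10288.

[3] G. Borradaile, H. Le and C. Wulff-Nilsen. Greedy spanners are optimal in doubling metrics. *SODA*, 2019.

[4] U. A. Brodowsky and S. Hougardy. The approximation ratio of the 2-Opt heuristic for the Euclidean traveling salesman problem. *STACS*, 2021. arXiv:2010.02583.

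[5] U. A. Brodowsky, S. Hougardy and X. Zhong. The approximation ratio of the $k$-Opt heuristic for the Euclidean traveling salesman problem. *SIAM J. Comput.* 52, 2023. arXiv:2109.00069.

[6] A. Brunel and L. Sucheston. On B-convex Banach spaces. *Math. Systems Theory* 7, 1974.

[7] B. Chandra, H. Karloff and C. Tovey. New results on the old $k$-opt algorithm for the traveling salesman problem. *SIAM J. Comput.* 28(6):1998–2029, 1999.

[8] H.-C. Chang, J. Conroy, H. Le, L. Milenković, S. Solomon and C. Than. Shortcut partitions in minor-free graphs: Steiner point removal, distance oracles, tree covers, and more. *SODA*, 2024. arXiv:2308.00555.

[9] G. C. David and R. Schul. A sharp necessary condition for rectifiable curves in metric spaces. arXiv:1902.04030.

[10] S. Hougardy, F. Zaiser and X. Zhong. The approximation ratio of the 2-Opt heuristic for the metric traveling salesman problem. *Oper. Res. Lett.* 48, 2020. arXiv:1909.12025.

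[11] P. W. Jones. Rectifiable sets and the traveling salesman problem. *Invent. Math.* 102, 1990.

[12] C. A. Kottman. Packing and reflexivity in Banach spaces. *Trans. Amer. Math. Soc.* 150, 1970.

[13] X. Zhong. On the approximation ratio of the $k$-Opt and Lin-Kernighan algorithm. arXiv:1909.12755.
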